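\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for Federated Learning with
Partial Model Pruning and Personalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) with partial model pruning and personalization lets each
device keep a private block of weights and train a pruned copy of a shared
block. Liu, Ratnarajah, Sellathurai, and Eldar gave a convergence bound for this
method that is affine in the pruning ratios. Their proof uses four lemmas for
the shared block and an imported estimate for the private block. We derive the
bound, with the same expressions for its constants, from two short lemmas proved
from first principles. The printed statement is not correct as it stands: a sum
over devices must be an average, and two conditions left implicit in its proof
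must be stated. Both conditions can always be met by enlarging two of the
assumed upper bounds, so no loss function, pruning rule, or learning rate is
excluded. The argument needs no drift recursion and no variance estimate for the
shared block, and it improves the dependence on the model size from quadratic to
linear. Finally, three examples show that none of the corrections can be
dropped.
\end{abstract}

\begin{IEEEkeywords}
Aggregation bias, convergence analysis, federated learning, model pruning,
partial model personalization.
\end{IEEEkeywords}

\section{Introduction}
Federated learning (FL) over wireless links has to accommodate devices that
differ in both data and resources. In \cite{Liu}, these two issues were handled
by dividing the model into a personalized part, which stays on the device, and a
global part, which is pruned before local training. The main theorem of that
work \cite[Theorem~1]{Liu} bounds the average squared gradient norm in terms of
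the sum of the pruning ratios. This sum is then the objective for bandwidth
allocation.

Partial personalization without pruning was analyzed in \cite{Pillutla,Chen}. In
\cite{Pillutla}, the change of the loss in one round was split into a
personalized step and a global step. The estimate for the former is quoted in
\cite{Liu}. In \cite{Chen}, sharper rates were obtained for simultaneous
updates, with the drift of the local iterates controlled by unrolling a
recursion. However, in both works a participating device trains the entire
global part.

Training with device-dependent masks was studied in \cite{Zhou,GMR,Hu}. In
\cite{Zhou}, each weight was averaged over the devices that retain it, and the
minimum number of such devices was introduced as a parameter. The lemmas of
\cite{Liu} on local drift, gradient differences, and gradient noise have close
counterparts there. In \cite{GMR}, a bound for this type of aggregation was
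given with a bias term depending on coverage and data heterogeneity. In
\cite{Hu}, the pruned weights were instead restored at the server before
averaging. These works do not give the bound of \cite{Liu}, for which we know of
no proof other than the original one.

It is also known that biased aggregation can prevent convergence to a stationary
point. In \cite{Wang}, the effect of mismatched aggregation weights was bounded
by a chi-square divergence times the gradient dissimilarity. Failures of
convergence were exhibited for top-$k$ compression in \cite{Beznosikov}, for
subnetwork training in \cite{Shulgin}, and for device-specific low-rank
projections in \cite{FedLore}. Nevertheless, the proof in \cite{Liu} contains no
term for this bias.

This paper gives a short proof of the bound of \cite{Liu} that accounts for the
bias. The contributions are the following.
\begin{itemize}
\item For the personalized part, we add two inequalities involving the sum of
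the squared gradient norms along the local trajectory. This replaces the
imported estimate, and no recursion has to be solved. The idea is adapted from
the analysis of cyclic coordinate descent in \cite{Beck}.
\item For the global part, we treat each coordinate of the server update as one
average over devices and local steps, and we bound its second moment in one
line. This removes the variance lemma and the three-term decomposition of the
update \cite[Lemmas~4 and~5]{Liu}. We keep the two-step split of \cite{Pillutla}
and the drift estimate of \cite{Zhou,Liu}, which we reprove in two lines. The
bias is bounded by the Cauchy--Schwarz inequality, as in \cite{Wang}.
\item We show that \cite[Theorem~1]{Liu}, read literally, is false for three
independent reasons. What we prove is therefore a corrected statement. It has
the original right-hand side and covers every instance allowed by the original
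assumptions.
\end{itemize}

Section II describes the learning process, and Section III states the theorem.
Section IV contains the counterexamples, and Section V concludes. The proof is
given in the Appendix.

\section{System Model and Problem Formulation}
This section fixes the notation, which follows \cite{Liu}.

\subsection{Objective Function}
There are $K$ devices. Device $k$ has a loss $F_k(u,v_k)$, where
$u\in\mathbb{R}^N$ is the global part and $v_k$ is its personalized part. As in
\cite[Eq.~(63)]{Liu}, the objective is
\begin{equation}
F(u,V)=\frac1K\sum_{k=1}^K F_k(u,v_k),\qquad V=(v_1,\dots,v_K).
\end{equation}
The rounds are numbered $g=1,\dots,G$. The initial point is $(u^1,V^1)$, which
is written $(u^0,V^0)$ in \cite{Liu}, and the initial gap
$\Delta=\E F(u^1,V^1)-\inf F$ is finite. A superscript $j$ denotes the $j$th
coordinate of a vector.

\subsection{Learning Process}
Round $g$ has four stages, each completed by all devices before the next begins.
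Every occurrence of $\xi$ denotes a freshly drawn mini-batch.

\subsubsection{Personalized Part Updating}
Starting from $v_{k,0}=v_k^g$, device $k$ computes
\begin{equation}\label{vstep}
v_{k,t+1}=v_{k,t}-\eta_v\nabla_vF_k(u^g,v_{k,t},\xi),\qquad 0\le t<\tau_v,
\end{equation}
and sets $v_k^{g+1}=v_{k,\tau_v}$.

\subsubsection{Model Pruning}
Device $k$ selects a mask $m_k^g\in\{0,1\}^N$ with at most $\rho_k^gN$ zeros. In
\cite{Liu}, it takes a few trial gradient steps in $u$ from $(u^g,v_k^{g+1})$
and prunes the weights that move least. Our proof allows any rule that uses only
the information available at this stage. The ratios $\rho_k^g$ are set by the
channels and the hardware, and we treat them as given.

\subsubsection{Global Part Updating}
Starting from $u_{k,0}=m_k^g\odot u^g$, device $k$ computes
\begin{equation}\label{ustep}
u_{k,t+1}=u_{k,t}-\eta_u\,m_k^g\odot\nabla_uF_k(u_{k,t},v_k^{g+1},\xi),
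\qquad 0\le t<\tau_u.
\end{equation}

\subsubsection{Global Part Aggregation}
Let $\mathcal K_g^j$ be the set of devices that retain weight $j$, and let
$\kappa_g^j=|\mathcal K_g^j|$. As in \cite{Liu}, there is a constant
$\kappa^*\ge1$ such that $\kappa_g^j\ge\kappa^*$ always holds. The server sets
\begin{equation}\label{agg}
u^{g+1,j}=\frac1{\kappa_g^j}\sum_{k\in\mathcal K_g^j}u_{k,\tau_u}^j.
\end{equation}
We abbreviate $\gamma_u=\eta_u\tau_u$, $\gamma_v=\eta_v\tau_v$, and
$R_g=\sum_{k=1}^K\rho_k^g$.

\section{Convergence Analysis}
We first list the assumptions and define the aggregation bias. We then state the
theorem and compare it with the printed version.

\subsection{Assumptions}
The following are Assumptions 1--4 of \cite{Liu}. Its fifth assumption, on
gradient diversity, is not needed. In Assumptions 3 and 4, $\E_\xi$ is the
expectation over the fresh mini-batch given the past, and $(u,v_k)$ is any point
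visited by device $k$, including $(u^g,v_k^{g+1})$.

\textbf{Assumption 1.} For every $k$, the gradient $\nabla_uF_k$ is
$L_u$-Lipschitz in $u$, and $\nabla_vF_k$ is $L_v$-Lipschitz in $v_k$, where
$L_u,L_v>0$.

\textbf{Assumption 2.} For all $k$ and $g$, we have
$\E\|u^g-m_k^g\odot u^g\|^2\le\rho_k^gD^2$.

\textbf{Assumption 3.} For $w\in\{u,v\}$, we have
$\E_\xi\|\nabla_wF_k(u,v_k,\xi)\|^2\le\phi_w^2$.

\textbf{Assumption 4.} For $w\in\{u,v\}$, we have
$\E_\xi\nabla_wF_k(u,v_k,\xi)=\nabla_wF_k(u,v_k)$ and
$\E_\xi\|\nabla_wF_k(u,v_k,\xi)-\nabla_wF_k(u,v_k)\|^2\le\hat\sigma_w^2$.

Write $a_k^g=\nabla_uF_k(u^g,v_k^{g+1})$ and
$a^g=\frac1K\sum_ka_k^g=\nabla_uF(u^g,V^{g+1})$. The aggregation bias $b^g$ and
the gradient dissimilarity $\zeta$ are defined by
\begin{equation}\label{bias}
b^{g,j}=\frac1{\kappa_g^j}\sum_{k\in\mathcal K_g^j}a_k^{g,j}-a^{g,j},
\qquad
\zeta^2=\max_{g}\frac1K\sum_{k=1}^K\E\|a_k^g-a^g\|^2 .
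\end{equation}
Assumptions 3 and 4 give $\|a_k^g\|\le\phi_u$. Since a variance is at most the
second moment, we always have $\zeta\le\phi_u$.

\subsection{Convergence Bound}
\textbf{Theorem 1:} Let Assumptions 1--4 hold, and suppose that
\begin{itemize}
\item[] (C1) $\gamma_vL_v\le1$, or $\hat\sigma_v\ge\phi_v$;
\item[] (C2) $\E\langle a^g,b^g\rangle\ge0$ for all $g$, or
$L_u^2D^2\ge6\zeta^2$.
\end{itemize}
Then
\begin{align}
&\frac1G\sum_{g=1}^G\E\left[\frac{\gamma_v}{8K}\sum_{k=1}^K
\|\nabla_vF_k(u^g,v_k^g)\|^2
+\frac{\gamma_u}{2}\|\nabla_uF(u^g,V^{g+1})\|^2\right]\nonumber\\
&\qquad\le\frac\Delta G+A_1+A_2\sum_{g=1}^G\sum_{k=1}^K\rho_k^g,\label{main}
\end{align}
where $A_1$ and $A_2$ are the constants of \cite[Eqs.~(41) and (42)]{Liu}:
\begin{align}
A_1={}&\frac{\gamma_v^2L_v\hat\sigma_v^2}{2}
+4\eta_v^3\tau_v^2(\tau_v-1)L_v^2\hat\sigma_v^2
+\frac{3N^2\gamma_u^2L_u\phi_u^2}{2}
+\frac{NK\gamma_u^3L_u^2\phi_u^2}{2\kappa^*}\nonumber\\
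&+\frac{3N^2K(\gamma_u^2L_u\hat\sigma_u^2+\gamma_u^4L_u^3\phi_u^2)}{2\kappa^*},
\label{A1}\\
A_2={}&\frac{N\gamma_uL_u^2D^2+3N^2\gamma_u^2L_u^3D^2}{G\kappa^*}.
\end{align}

\textit{Proof:} See the Appendix.

\textit{Remark 1:} Apart from the expectation on the left, which is implicit in
\cite{Liu}, Theorem 1 differs from the printed statement in the factor $1/K$ and
in (C1) and (C2). The first two differences come from \cite[Eq.~(65)]{Liu}. That
estimate is taken from \cite{Pillutla}, where the gradient norms are averaged
over devices and the learning rate is restricted. The third comes from the last
equality in \cite[Eq.~(79)]{Liu}, which holds only if
$\E\langle a^g,b^g\rangle=0$. The first alternatives in (C1) and (C2) thus make
explicit what the original argument relies on.

\textit{Remark 2:} The second alternatives exclude no instance. Assumptions 2
and 4 remain true when $D$ and $\hat\sigma_v$ are replaced by
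\[
\max\{D,\sqrt6\,\phi_u/L_u\}\qquad\text{and}\qquad\max\{\hat\sigma_v,\phi_v\}.
\]
With these values, \eqref{main} holds under Assumptions 1--4 alone, for all
learning rates, masks, and data distributions. The left-hand side as printed,
without $1/K$, is then at most $K$ times the right-hand side of \eqref{main}.
Section IV-A shows that a factor of order $K$ is unavoidable.

\textit{Remark 3:} The proof gives more. Under (C1) alone, \eqref{main} holds
with $A_1$ replaced by $B_v+B_u$ and $A_2$ replaced by $B_\rho/G$, where
\begin{align}
B_v&=\frac{\eta_v^2\tau_vL_v\hat\sigma_v^2}{2}
+\frac{\eta_v^3\tau_v^2(\tau_v-1)L_v^2\hat\sigma_v^2}{8},\label{Bv}\\
B_u&=\frac{N\gamma_u^2L_u\phi_u^2}{2}
+\frac{K\gamma_u^3L_u^2\phi_u^2}{4\kappa^*},\qquad
B_\rho=\frac{3\gamma_u(L_u^2D^2+2N\zeta^2)}{4\kappa^*}.\label{Bu}
\end{align}
These constants are at most linear in $N$ and do not involve $\hat\sigma_u$. The
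pruning term is still a positive multiple of $\sum_{g,k}\rho_k^g$, so the
resource allocation problem of \cite{Liu} is unchanged.

\section{Necessity of the Corrections}
This section shows that \eqref{main} fails if any one of the three corrections
is dropped. All examples use exact gradients, with
$\hat\sigma_u=\hat\sigma_v=0$ and $\tau_u=\tau_v=1$. Their gradients are bounded
everywhere, so they also satisfy the gradient diversity assumption of
\cite{Liu}.

\subsection{Averaging over Devices}
Let $h(v)=v^2/2$ for $|v|\le1$ and $h(v)=|v|-1/2$ otherwise. Take
$F_k(u,v_k)=h(v_k)$, start every $v_k$ at $1$, and do not prune. Then
$\kappa^*=K$, $b^g=0$, and $\Delta=1/2$, and we may take
$N=L_u=L_v=\phi_u=\phi_v=D=1$. For $\eta_v=1/2$ and $G=1$, both (C1) and (C2)
hold, and the right-hand side of \eqref{main} does not depend on $K$. Without
the factor $1/K$, the left-hand side is $K/16$. The inequality therefore fails
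for large $K$.

\subsection{Condition (C1)}
In the same example, take $K=1$ and $\eta_v=2$. The personalized part alternates
between $1$ and $-1$, so the left-hand side of \eqref{main} is $1/4$. The
right-hand side is $1/(2G)+O(\eta_u^2)$, which is smaller for large $G$ and
small $\eta_u$. Here (C2) holds and (C1) does not.

\subsection{Condition (C2)}
Let $K=N=2$, write $u=(x,y)$, and take
\[
F_1=2\sin x,\qquad F_2=-2\sin x+\sin y,\qquad\rho_1^g=0,\qquad\rho_2^g=\tfrac12 .
\]
The losses do not depend on the personalized parts, and (C1) holds with
$\eta_v=L_v=1$. Start at $u=0$, where the two gradients are $(2,0)$ and
$(-2,1)$. With one trial step, the pruning rule of \cite{Liu} makes device 2
prune $y$. The two updates of $x$ cancel, and device 1 does not move $y$. Hence
$u^g=0$ for all $g$, although $a^g=(0,1/2)$.

The pruned weight is zero, so Assumption 2 holds for every $D>0$. The other
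constants are $L_u=2$, $\phi_u^2=5$, $\kappa^*=1$, $\zeta^2=17/4$, and
$\Delta=1/2$. Inequality \eqref{main} would read
\[
\frac{\eta_u}{8}\le\frac1{2G}+\eta_uL_u^2D^2+O(\eta_u^2),
\]
with the last term independent of $G$. This is false for small $\eta_u$ and
large $G$ whenever $L_u^2D^2<1/8=\zeta^2/34$. Thus the constant $6$ in (C2)
cannot be replaced by any constant below $1/34$.

\section{Conclusions}
The convergence bound for FL with partial model pruning and personalization was
derived from one short lemma for each part of the model. The printed statement
was shown to need a normalization and two conditions, and these conditions can
always be met by the choice of constants. The corrected bound remains affine in
the sum of the pruning ratios, but its slope must in general reflect the
dissimilarity of the gradients as well as the size of the pruned weights.

\appendix
We use three elementary inequalities. If $\nabla f$ is $L$-Lipschitz, then
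\begin{equation}\label{smooth}
f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\frac L2\|d\|^2 .
\end{equation}
Jensen's inequality gives $\|\sum_{i=1}^nx_i\|^2\le n\sum_{i=1}^n\|x_i\|^2$, and
Young's inequality gives
$|\langle x,y\rangle|\le\epsilon\|x\|^2+\|y\|^2/(4\epsilon)$ for $\epsilon>0$.
The two lemmas below treat the two halves of a round, with the constants defined
in \eqref{Bv} and \eqref{Bu}. Sums over $t$ run from $0$ to $\tau-1$.

\textbf{Lemma 1:} Under (C1), for all $k$ and $g$,
\[
\E[F_k(u^g,v_k^{g+1})-F_k(u^g,v_k^g)]
+\frac{\gamma_v}{8}\E\|\nabla_vF_k(u^g,v_k^g)\|^2\le B_v .
\]

\begin{proof}
Drop the subscripts $k$ and $v$, put $f=F_k(u^g,\cdot)$, and let $s_t$ be the
stochastic gradient in \eqref{vstep}. Set
\[
S=\sum_t\E\|\nabla f(v_t)\|^2,\qquad Q=\sum_t\E\|s_t\|^2 .
\]
Assumptions 3 and 4 give $Q\le\tau\phi^2$ and $S\le Q\le S+\tau\hat\sigma^2$.
Since $s_t$ is unbiased, summing \eqref{smooth} over the local steps gives
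\begin{equation}\label{v1}
\E[f(v_\tau)-f(v_0)]\le-\eta S+\frac{L\eta^2}{2}Q .
\end{equation}
Next, $\|\nabla f(v_0)\|^2\le2\|\nabla f(v_t)\|^2+2L^2\|v_t-v_0\|^2$, and
$\E\|v_t-v_0\|^2\le\eta^2tQ$ by Jensen's inequality. Summing over $t$ gives
\begin{equation}\label{v2}
\tau\,\E\|\nabla f(v_0)\|^2\le2S+L^2\eta^2\tau(\tau-1)Q .
\end{equation}
Adding $\eta/8$ times \eqref{v2} to \eqref{v1} bounds the left-hand side of the
lemma by
\[
cQ-\frac{3\eta}{4}S,\qquad\text{where}\quad
c=\frac{L\eta^2}{2}+\frac{L^2\eta^3\tau(\tau-1)}{8}.
\]
If $\eta\tau L\le1$, then $c\le5\eta/8$, and we use $Q\le S+\tau\hat\sigma^2$.
If $\hat\sigma\ge\phi$, we use $Q\le\tau\hat\sigma^2$. In both cases the
expression is at most $c\tau\hat\sigma^2=B_v$.
\end{proof}

\textbf{Lemma 2:} For all $g$,
\[
\E[F(u^{g+1},V^{g+1})-F(u^g,V^{g+1})]+\frac{\gamma_u}{2}\E\|a^g\|^2
\le B_u+B_\rho R_g .
\]
If $\E\langle a^g,b^g\rangle\ge0$, the same holds with $\zeta$ replaced by $0$
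in $B_\rho$.

\begin{proof}
Drop the index $g$ and the subscript $u$. For vectors $x_{k,t}\in\mathbb R^N$,
define the average $\bar x$ by
\begin{equation}\label{avg}
\bar x^j=\frac1{\tau\kappa^j}\sum_{k\in\mathcal K^j}\sum_tx_{k,t}^j,
\qquad\text{so that}\qquad
(\bar x^j)^2\le\frac1{\tau\kappa^j}\sum_{k\in\mathcal K^j}\sum_t(x_{k,t}^j)^2 .
\end{equation}
Let $s_{k,t}$ be the stochastic gradient in \eqref{ustep} before masking, and
put $e_{k,t}=\nabla_uF_k(u_{k,t},v_k^{g+1})-a_k$. By \eqref{agg}, the server
step is $u^{g+1}-u^g=-\gamma\bar s$. The masks and $a$ are fixed before the
mini-batches in \eqref{ustep} are drawn. Hence \eqref{avg} and Assumption 3 give
$\E(\bar s^j)^2\le\phi^2$ for each $j$, while \eqref{bias} and unbiasedness give
$\E\langle a,\bar s\rangle=\E\langle a,a+b+\bar e\rangle$. By \eqref{smooth},
the left-hand side of the lemma is at most
\begin{equation}\label{u1}
\frac{N\gamma^2L\phi^2}{2}
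-\gamma\,\E\Big[\frac12\|a\|^2+\langle a,b\rangle+\langle a,\bar e\rangle\Big]
\le\frac{N\gamma^2L\phi^2}{2}
+\gamma\,\E\Big[\frac32\|b\|^2+\frac34\|\bar e\|^2\Big],
\end{equation}
where Young's inequality is used with $\epsilon=1/6$ and $\epsilon=1/3$. If
$\E\langle a,b\rangle\ge0$, we discard that term instead, and $\|b\|^2$ does not
appear.

On the pruned coordinates, $u_{k,t}-u^g$ is the pruning error. On the others, it
is a sum of $t$ gradient steps. Therefore
$\E\|u_{k,t}-u^g\|^2\le\rho_kD^2+t^2\eta^2\phi^2$ by Assumptions 2 and 3.
Summing \eqref{avg} over $j$, and using Assumption 1 and
$\sum_tt^2\le\tau^3/3$, we get
\begin{equation}\label{u2}
\E\|\bar e\|^2\le\frac{L^2}{\tau\kappa^*}\sum_{k=1}^K\sum_t\E\|u_{k,t}-u^g\|^2
\le\frac{L^2}{\kappa^*}\Big(D^2R+\frac{K\gamma^2\phi^2}{3}\Big).
\end{equation}

Finally, $b^j=\sum_{k=1}^K(m_k^j/\kappa^j-1/K)(a_k^j-a^j)$. The squares of the
coefficients $m_k^j/\kappa^j-1/K$ sum to $(K-\kappa^j)/(K\kappa^j)$. Moreover,
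$K-\kappa^j\le NR$, because the masks contain at most $NR$ zeros in total. The
Cauchy--Schwarz inequality, summed over $j$, gives
\begin{equation}\label{u3}
\E\|b\|^2\le\frac{NR}{K\kappa^*}\sum_{k=1}^K\E\|a_k-a\|^2
\le\frac{NR\zeta^2}{\kappa^*}.
\end{equation}
Substituting \eqref{u2} and \eqref{u3} into \eqref{u1} proves the lemma.
\end{proof}

\textbf{Proof of Theorem 1:} Average Lemma 1 over $k$, add Lemma 2, and average
over $g$. The loss values telescope, so the left-hand side of \eqref{main} is at
most
\[
\frac\Delta G+B_v+B_u+\frac{B_\rho}{G}\sum_{g=1}^GR_g .
\]
This is the bound in Remark 3. The four terms of $B_v+B_u$ are, in order, at
most the first four terms of \eqref{A1}. Under (C2), either $\zeta$ may be
replaced by $0$ or $\zeta^2\le L_u^2D^2/6$. In both cases,
\[
B_\rho\le\frac{3+N}{4}\cdot\frac{\gamma_uL_u^2D^2}{\kappa^*}
\le\frac{N\gamma_uL_u^2D^2}{\kappa^*}\le GA_2,
\]
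which proves \eqref{main}. \hfill$\square$

\end{document}
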